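# How Often Must a Safe Set Be Rebuilt? Tight Dynamic Regret Bounds for Safe Distributed Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Chaudhary, Kalathil and Shahrampour showed that a network can estimate unknown linear safety constraints once and then attain dynamic regret $\tilde O(T^{2/3}+T^{1/3}C_T^*)$ on convex losses, where $C_T^*$ is the path-length of the minimizers. We determine how far this can be improved by algorithms that act inside a certified safe set and rebuild it at most $K$ times. For every $K\ge1$, dimension $d$, path-length budget and connected network, our lower and upper bounds match up to factors polynomial in $K$, $d$, logarithms and the problem constants. On a fixed network with path-length one, the optimal exponent of $T$ is

$$r_{K,d}=\min\Big\{\frac23,\ \min_{0\le j\le K}\frac{K+d-j}{2K+d+1-2j-2^{-j}}\Big\}.$$

Thus $d$ rebuilds give no better exponent than one. For $d\ge2$, the number of rebuilds needed for $\sqrt T\,\mathrm{polylog}(T)$ regret jumps from order $\log\log T$ to order $\log T/\log\log T$ once the path-length polynomially exceeds $T^{-1/4}$. The upper bound uses one gradient per agent and round. It extends to all Lipschitz non-convex losses under full local information and shared randomness. The algorithms use messages of unrestricted size and time exponential in $d$.

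## I. Introduction

In distributed online optimization, each of $m$ agents picks an action $x_{i,t}\in\mathbb R^d$ in round $t\in[T]$ and receives feedback on a local loss $f_{i,t}$. Every agent is judged on the global loss $f_t=\sum_i f_{i,t}$. For a feasible set $\mathcal X^s$ and minimizers $x_t^*\in\arg\min_{\mathcal X^s}f_t$, the dynamic regret and the path-length are

$$\mathbf{Reg}_i=\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(x_t^*)\big),\qquad C_T^*=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|.$$

In the safe version of the problem, $\mathcal X^s$ is an unknown polytope. The agents see noisy constraint values at their own actions and must never leave it.

The algorithm D-Safe-OGD of Chang et al. [1] explores near a known safe point, builds estimated safe sets, and keeps them to the end. Its regret is $\tilde O(T^{2/3}+T^{1/3}C_T^*)$ for convex losses and $\tilde O(T^{2/3}+T^{2/3}C_T^*)$ for a class of reparameterized convex losses. We ask how much can be gained by estimating again.

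### A. Safe Distributed Online Optimization with Few Updates

Rebuilding a safe set requires a network-wide estimation step, and it changes the region in which the system is cleared to operate. We count these rebuilds.

**Definition 1.** A *$K$-update algorithm* produces, along with its actions, closed sets $\widehat{\mathcal X}_1,\dots,\widehat{\mathcal X}_T$ with three properties:

- $\widehat{\mathcal X}_t$ is determined by the algorithm's randomness and the history of the whole network before round $t$.
- All actions of round $t$ lie in $\widehat{\mathcal X}_t$.
- The set changes at most $K$ times.

A run is *certified* if $\widehat{\mathcal X}_t\subseteq\mathcal X^s$ for all $t$.

The actions and the update times may depend on all past measurements. D-Safe-OGD has $K=1$, with the convex hull of the agents' estimated sets as its second set. The centralized algorithm of [3] has $K=O(d\log T)$.

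### B. Contributions

For $M>0$, $c\in[0,1]$ and integers $0\le j\le K$, put

$$E_j=2K+d+1-2j-2^{-j},\qquad Q_j=\big(M^{K+d-j}c^{2d-2}\big)^{1/E_j},$$

$$\Psi(M,c)=\max\Big\{M^{1/(2-2^{-K})},\ \min\big\{(Mc)^{2/3},Q_0,\dots,Q_K\big\}\Big\}.\tag{1}$$

Let $D$ be the diameter of the network, with $D=1$ for a single agent. Up to the factors named in the abstract, we show that the minimax regret of $K$-update algorithms under the budget $C_T^*\le C$ is

$$\mathcal R=\min\big\{mT,\ \Psi(mT,\min\{C,1\})+mD(1+C)\big\}.\tag{2}$$

1) **Lower bound** (Theorem 2). The bound (2) holds on every connected network. The term $\Psi$ comes from an explicit sequence of convex losses that may be announced in advance.

2) **Convex upper bound** (Theorem 6). A deterministic algorithm attains (2) with one gradient per agent and round, given $\min\{C,1\}$. For $K=1$ on a fixed network, the rate is $T^{2/3}+C_T^*$. So the first term in [1] is optimal for one update, up to logarithms, and the factor $T^{1/3}$ in the second can be removed.

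3) **Non-convex upper bound** (Theorem 8). The same rate holds for arbitrary Lipschitz losses if agents observe their local losses on the certified set and share random numbers.

All proofs are in the Appendix.

## II. Related Literature

**I) Centralized Online Optimization.** With known constraints, regret $O(1+C_T^*)$ is attainable under full information, and from gradients when the losses are smooth with vanishing gradients at the minimizers [4]. Low-regret cutting-plane methods [5] exploit the fact that a subgradient cut never removes the minimizer, and we use that fact too. Our tracking lemma combines Fixed Share [6] with algorithmic chaining [7]. For reparameterized convex losses on a known set, the $O(T^{2/3})$ static regret of [8] was improved to $O(\sqrt T)$ in [9].

**II) Distributed Online Optimization.** We use two standard devices. The lower bound places losses far from one agent, as in [10]. The algorithm handles delay by interleaving copies of a learner [11].

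**III) Learning with Limited Adaptivity.** The first term of (1) is the familiar rate of batched bandits [12, 13]. Rare switching for linear bandits goes back to [14]. The closest work in technique is that of Ruan, Yang and Zhou [15] on linear bandits with adversarial contexts. They show that $\Omega(d\log T/\log(d\log T))$ policy switches are needed for near-optimal regret, and they nearly match this count. Their regret lower bound assumes $K\ge20d$ switches and has exponent $\frac12+\frac1{16K/d+2}$. It determines the excess over $1/2$ up to a constant factor and involves no path-length.

**IV) Safe Online Optimization.** Chaudhary and Kalathil [2] introduced the centralized problem. Hutchinson, Chen and Alizadeh [3] reached $\tilde O(\sqrt T)$ static regret by learning on an optimistic set and scaling each proposal into a pessimistic one. We borrow that scaling step.

| Reference | Setting | Regret type | Updates | Bound (fixed network) |
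|---|---|---|---|---|
| [2] | Centralized, convex | Static | $1$ | $\tilde O(T^{2/3})$ |
| [3] | Centralized, convex, full information | Static | $O(d\log T)$ | $\tilde O(\sqrt T)$ |
| [1] | Distributed, convex | Dynamic | $1$ | $\tilde O(T^{2/3}+T^{1/3}C)$ |
| [1] | Distributed, reparameterized | Dynamic | $1$ | $\tilde O(T^{2/3}+T^{2/3}C)$ |
| This paper | Distributed, convex (one gradient) or Lipschitz (full information) | Dynamic | $K$ | $\tilde\Theta(\Psi(T,\min\{C,1\})+C)$ for $C\le T$ |

**Remark 1.** The main new phenomenon is the second term of (1). It couples path-length, dimension and the cost of estimation, whereas the bounds of [1] treat estimation and tracking as separate costs.

## III. Preliminaries

### A. Notation

We write $\mathcal B$ for the Euclidean unit ball, $e_k$ for the $k$-th basis vector, and $\|x\|_V=\sqrt{x^\top Vx}$. The symbol $\tilde O$ hides factors polynomial in $K,d,L,G,R$ and $\log(mnT/\delta)$. Here $\delta$ is the failure probability, and $L,G,R,n$ are defined below. Throughout, $K\ge1$ and $T\ge2$.

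### B. Network Structure

The agents form a known connected undirected graph. In each round they act, receive feedback, and exchange one message of any size with each neighbor. Feedback from round $t$ can therefore affect an action at distance $h$ from round $t+\max\{h,1\}$ onward. The gossip protocol of [1] is a special case.

## IV. Safe Set Estimation

### A. Assumptions

In [1], the agents know a strictly safe action and its constraint values. Move that action to the origin, divide each constraint by its slack, and rescale space. This changes only the problem constants and gives the following form.

**Assumption 1.** $\mathcal X^s=\{x:a_k^\top x\le1,\ k\in[n]\}\subseteq L\mathcal B$, where the rows $a_k$ of the unknown matrix $\mathbf A$ satisfy $\|a_k\|\le1$. In particular, $\mathcal B\subseteq\mathcal X^s$ and $L\ge1$.

**Assumption 2.** Agent $i$ observes $\mathbf Ax_{i,t}+\varepsilon_{i,t}$. Order the measurements by round and then by agent. Conditionally on the past, each coordinate of $\varepsilon_{i,t}$ is centered and $R$-sub-Gaussian.

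**Assumption 3.** The local losses are fixed in advance and $G$-Lipschitz on $\mathbb R^d$. A gradient of a convex loss means any subgradient.

### B. Explore and Estimate

The algorithm takes $K$, $\delta$ and a number $c\in[0,1]$ with $\min\{C_T^*,1\}\le c$. The choice $c=1$ is always valid.

We may assume that $D$ divides $T$. If $D>T$, playing the origin already meets our bounds. Otherwise, round $T$ up by repeating the last losses, which at most doubles it. We also scale the losses so that $G=1$.

Time is cut into *blocks* of $D$ rounds. All agents play the same point throughout a block and relay all feedback. Everyone then knows the feedback of a block by the end of the next one.

Put $M=mT$ and $\nu=mD$. Let $Q$ be the least number in $1+\nu\mathbb N$ with

$$Q\ge4L^2\max\{\Psi(M,c),\nu\}.$$

The remaining parameters are all $\tilde O(1)$:

$$\ell=\log(1+ML^2),\qquad \beta=1+R\sqrt{d\ell+2\log(3n/\delta)},$$

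$$Z=400\lceil\log_2T\rceil^2\big(2+\log(13^dT)\big),\qquad B=100KL\big(Z+d^{3/2}\ell+\log(3/\delta)\big),$$

$$\Xi=4B\sqrt d\,L^2,\qquad Y=\Xi+8KdL,\qquad H=144\,d\beta Y\sqrt{Kd}.$$

At an update, let $V=I+\sum xx^\top$, summed over all past actions of all agents. Let $\hat a_k$ be the corresponding ridge estimates. Define

$$w(x)=\beta\|x\|_{V^{-1}},\qquad U(x)=\max_k\hat a_k^\top x+w(x),\qquad \mathcal E=\{v:\|v\|_{V^{-1}}^2\le\Xi^2/\operatorname{tr}V\},$$

$$\widehat{\mathcal X}=\operatorname{conv}\big(\mathcal B\cup\{x\in L\mathcal B:U(x)\le1\}\big),$$

$$\mathcal O=\{u\in L\mathcal B:U(u)\le1+2w(u)\}\cap(\mathcal E+cL\mathcal B).$$

The agents act in $\widehat{\mathcal X}$ and search for the minimizers in $\mathcal O$. The ellipsoid $\mathcal E$ consists of points whose constraint values are already well measured. We will force it to contain some minimizer when $c<1$, so that all minimizers lie within distance $c$ of it.

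A proposal $z\in L\mathcal B$ is scaled by

$$\gamma(z)=1/\max\big\{1,\min\{\|z\|,U(z)\}\big\}\in[1/L,1].$$

Since $U$ is positively homogeneous, $\gamma(z)z\in\widehat{\mathcal X}$.

**Algorithm 1.**

1. With $\widehat{\mathcal X}=\mathcal B$, play each of $e_1,\dots,e_d$ for $(Q-1)/\nu$ blocks. This gives $V=QI$.
2. Play the origin for one block. Then recompute $V,w,U,\mathcal E,\widehat{\mathcal X},\mathcal O$ and start a new *phase*.
3. In each block $b$ of the phase, choose a proposal $z_b$ and play $x_b=\gamma_bz_b$, where $\gamma_b=\gamma(z_b)$.
4. Once $\nu\sum_b(1-\gamma_b)\ge HQ$ over the current phase, go to Step 2.

The index $b=1,2,\dots$ counts only the blocks of Step 3 and runs across phases. Sections VI and VII specify the proposals.

**Lemma 1.** *Suppose every proposal satisfies*

$$z_b\in\operatorname{conv}\mathcal O,\qquad U(z_b)\le1+48d\,w(z_b).\tag{3}$$

*Then Algorithm 1 makes at most $K$ updates, whatever the feedback.*

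## V. Dynamic Regret Lower Bound

**Theorem 2.** *There is an absolute constant $\kappa_0>0$ with the following property. Fix $K,d,T$, a budget $C\ge0$, a connected network and a $K$-update algorithm. The algorithm may be randomized and may observe its local losses in full. Then there is an instance with convex losses and $C_T^*\le C$ on which, with probability greater than $1/2$, either the run is not certified or*

$$\max_i\mathbf{Reg}_i\ge\frac{\kappa_0}{(K+d)^5}\,\mathcal R.$$

*The instance satisfies Assumptions 1–3 with $n=2d+1$, $L=4\sqrt d$, $G=4$ and Gaussian noise with $R=1/2$.*

The hard losses are non-smooth, and each holds the agents near one ray. Moving that ray by a small amount creates a safety cost linear in the displacement, while the information gained is only quadratic. The next lemma arranges $K$ moves so that each is costly even given all earlier measurements.

**Lemma 3.** *Let $M>1$, $c\in[0,1]$ and $Q=\Psi(M,c)$. There are points $p_1,\dots,p_K$ with first coordinate $1$ and $\|p_j-e_1\|\le3c$, and weights $M_j\in[Q,M]$, such that*

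$$M_j\|p_j\|_{V_{j-1}^{-1}}\ge\frac{Q}{\sqrt{K+d}},\qquad\text{where } V_{j-1}=QI+\sum_{1\le l<j}M_lp_lp_l^\top.$$

**Remark 2.** Theorem 2 also covers algorithms that keep no safe set but read their measurements in at most $K$ batches, at times that do not depend on unread measurements. Given the fixed losses and the random seed, each reading determines all actions up to the next one. Take those actions as $\widehat{\mathcal X}_t$. Certification then means simply that every action is safe.

## VI. Dynamic Regret Analysis for the Convex Setting

The proposals are built from two lemmas. Let $\chi(s)=s+|s|/2$, which is increasing, subadditive and positively homogeneous.

**Lemma 4 (tracker).** *Let $\mathcal O\subseteq L\mathcal B$ be nonempty and compact. There is a deterministic rule that maps $h_1,\dots,h_{b-1}$ to a finitely supported distribution $\mu_b$ on $\mathcal O$ and has the following property. For all $N\le T$, all $1$-Lipschitz $h_b:\mathcal O\to\mathbb R$ and all $u_b\in\mathcal O$,*

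$$\sum_{b\le N}h_b(u_b)\le\sum_{b\le N}\mathbb E_{\mu_b}\chi(h_b)+Z\Big(L+\sum_{b=2}^N\|u_b-u_{b-1}\|\Big).$$

**Lemma 5.** *Let $u$ be a finitely supported random vector in $\mathbb R^d$, and let $N_1,N_2$ be norms induced by inner products. There is a weight $\rho(u)\in[1,2]$ such that $z=\mathbb E[\rho u]/\mathbb E\rho$ satisfies $\mathbb EN_i(u)\le12d\,N_i(z)$ for $i=1,2$.*

Each phase starts two fresh trackers on $\mathcal O$ and uses them in alternate blocks. Each tracker thus receives its feedback before it is used again.

Let $\Sigma_b=I+\sum xx^\top$, summed over all actions before block $b$. Every agent knows this matrix. Define the exploration bonus

$$\phi_b(u)=\frac{HQ}{\sqrt{Q+\nu b}}\,\|u\|_{\Sigma_b^{-1}}.$$

It is $H$-Lipschitz because $\Sigma_b\succeq QI$.

In block $b$, obtain $z_b$ from Lemma 5 with $u\sim\mu_b$ and the norms $w$ and $\phi_b$. Afterwards, give the tracker $h_b/(7H)$, where

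$$h_b(u)=\psi\big(g_b^\top(x_b-u)\big)+\phi_b(u),\qquad \psi(s)=\min\{s,6s\},\qquad g_b=\frac1\nu\sum_{t\in b}\sum_i\nabla f_{i,t}(x_b).$$

**Theorem 6.** *Suppose Assumptions 1–3 hold, the local losses are convex, and $\min\{C_T^*,1\}\le c$. The algorithm above is a deterministic $K$-update algorithm whose only loss feedback is $\nabla f_{i,t}(x_{i,t})$. With probability at least $1-\delta$, its run is certified and*

$$\max_i\mathbf{Reg}_i=\tilde O\big(\Psi(mT,c)+mD(1+C_T^*)\big).$$

A certified run also has regret at most $2GLmT$. Theorems 2 and 6 therefore establish (2).

**Corollary 7.** *Fix the network and $d$, and consider $K$-update algorithms under a known budget $C$.*

1. *For fixed $K\le d$ and $C\le1$, the minimax regret is $\tilde\Theta\big(T^{1/(2-2^{-K})}+(TC)^{2/3}\big)$.*
2. *For fixed $K$ and $1\le C\le T$, it is $\tilde\Theta(T^{r_{K,d}}+C)$. Moreover, $r_{K,d}<2/3$ if and only if $K>d$.*
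3. *Let $d\ge2$ and $C=T^{-a}$ for a fixed $a\ge0$. The order of $K$ necessary and sufficient for regret $\sqrt T(\log T)^{O(1)}$ is $\log T/\log\log T$ if $a<1/4$, and $\log\log T$ if $a\ge1/4$.*

| $r_{K,d}$ | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K=6$ |
|---|---|---|---|---|---|---|
| $d=1$ | 2/3 | 4/7 | 8/15 | 16/31 | 32/63 | 64/127 |
| $d=2$ | 2/3 | 2/3 | 8/13 | 10/17 | 4/7 | 24/43 |
| $d=3$ | 2/3 | 2/3 | 2/3 | 12/19 | 14/23 | 16/27 |

## VII. Dynamic Regret Analysis for the Non-convex Setting

Suppose now that agent $i$ observes $f_{i,t}$ on all of $\widehat{\mathcal X}_t$ after round $t$. This is more feedback than [1] uses, but no reparameterization is assumed.

Keep the trackers and bonuses of Section VI, and draw $z_b\sim\mu_b$ with fresh shared randomness. Put $F_b=\nu^{-1}\sum_{t\in b}f_t$ and $F_b^{\min}=\min_{\widehat{\mathcal X}}F_b$. Replace the function $h_b$ by

$$h_b=\sigma_b+\phi_b,\qquad \sigma_b(u)=F_b^{\min}+\min_{x\in\widehat{\mathcal X}}\big\{\|x-u\|-F_b(x)\big\}.$$

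**Theorem 8.** *Suppose Assumptions 1–3 hold and $\min\{C_T^*,1\}\le c$. With this feedback and shared randomness, the modified algorithm makes at most $K$ updates. With probability at least $1-\delta$, its run is certified and the regret bound of Theorem 6 holds, with no convexity assumption.*

Theorem 2 allows this feedback, so (2) is also the minimax rate for Lipschitz losses in this model.

## Conclusion

The rate (2) describes what repeated estimation can achieve in the problem of [1]. With unit path-length, the exponent $2/3$ survives $d$ updates and first drops at $d+1$. We have not optimized the polynomial factors in $K$ and $d$. We also leave open whether the convex rate can be reached in time polynomial in $d$ with gossip communication alone.

## Appendix

### A. Preliminaries

**Fact A** ([14, Theorem 2]). Let $\|a\|\le1$. Suppose $a^\top x_s$ is observed with conditionally centered $R$-sub-Gaussian noise at predictable points $x_s$. Let $V=I+\sum x_sx_s^\top$, and let $\hat a$ be the ridge estimate. With probability at least $1-\delta'$, at all times,

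$$\|\hat a-a\|_V\le1+R\sqrt{\log\det V+2\log(1/\delta')}.$$

**Fact B.** Let $X_b\in[0,X_{\max}]$ be adapted, with conditional means $\bar X_b$. Each of the following holds for all partial sums with probability at least $1-\delta'$:

$$\sum X_b\le2\sum\bar X_b+X_{\max}\log\tfrac1{\delta'},\qquad \sum\bar X_b\le2\sum X_b+2X_{\max}\log\tfrac1{\delta'}.$$

This follows from Ville's inequality, since $e^s\le1+2s$ and $e^{-s}\le1-s/2$ on $[0,1]$.

**Fact C.** For any unit vectors $v_1,\dots,v_K\in\mathbb R^d$, some unit vector $\zeta$ has $|\zeta^\top v_j|\ge1/(4K\sqrt d)$ for all $j$.

To see this, normalize a standard Gaussian vector $g$. The event $\min_j|g^\top v_j|<1/(2K)$ has probability below $1/2$, and the event $\|g\|>2\sqrt d$ has probability at most $1/4$.

### B. Safe Distributed Set Estimation

**Proof of Lemma 1.** If $\gamma_b<1$, then $1/\gamma_b=\min\{\|z_b\|,U(z_b)\}$. Hence $\|x_b\|\ge1$, and (3) gives

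$$1-\gamma_b\le\gamma_b\big(U(z_b)-1\big)\le48d\,w(x_b).\tag{4}$$

Suppose, for a contradiction, that phases $1,\dots,K$ all reach the threshold of Step 4. Let $V_j$ be the Gram matrix after phase $j$, with $V_0=QI$, and put $s_j=\operatorname{tr}V_j$. Then $s_0=dQ$ and $s_K\le2dL^2M$.

Let $I_j$ be the multiset of actions in phase $j$ with $\gamma_b<1$, counting each block $\nu$ times. Put $N_j=|I_j|$. These actions have norm at least one, so $N_j\le s_j-s_{j-1}$. Also $\sum_jN_j\le M$.

*Decomposing the actions.* Let $v_j$ be a top unit eigenvector of $V_{j-1}$, so that $\|v_j\|^2_{V_{j-1}^{-1}}\le d/s_{j-1}$. Take $\zeta$ from Fact C.

The set $\mathcal E+cL\mathcal B$ is convex and contains $0$ and $\mathcal O$. So each $x\in I_j$ equals $y'+\xi'$ with $y'\in\mathcal E$ and $\|\xi'\|\le cL$. Move the vector $(\zeta^\top\xi'/\zeta^\top v_j)v_j$ from $\xi'$ to $y'$. Its length is at most $4K\sqrt d\,cL$. By the definition of $Y$, we obtain

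$$x=Y(y+\xi),\qquad \|y\|^2_{V_{j-1}^{-1}}\le\frac1{s_{j-1}},\qquad\|\xi\|\le c,\qquad\xi\perp\zeta.$$

The threshold, (4) and the definition of $H$ now give

$$\sum_{I_j}\big(\|y\|_{V_{j-1}^{-1}}+\|\xi\|_{V_{j-1}^{-1}}\big)\ge3\sqrt{Kd}\,Q.\tag{5}$$

*Case 1: $Q\ge(Mc)^{2/3}$.* The $\xi$ terms in (5) sum to at most $Mc/\sqrt Q\le Q$. Thus $N_j/\sqrt{s_{j-1}}\ge\sqrt d\,Q$, and so $s_j/d\ge Q\sqrt{s_{j-1}/d}$. By induction,

$$s_K/d\ge Q^{2-2^{-K}}\ge4L^2M.$$

This contradicts $s_K\le2dL^2M$.

*Case 2: $Q<(Mc)^{2/3}$.* By (1), there is an index $j_0$ with $Q\ge4L^2Q_{j_0}$. Since $Q^2\ge M$ and $Q^3<M^2c^2$, we also have $Q\le Mc^2$. Define

$$W_j=QI+\sum_{l=1}^j\frac{s_{l-1}}{s_l}\sum_{I_l}\xi\xi^\top,\qquad S_j=\frac{s_j}{d}\cdot\frac{\det W_j}{Q^d}.$$

In phase $l$ we have $\xi=x/Y-y$ and $yy^\top\preceq V_{l-1}/s_{l-1}$. Therefore

$$\sum_{I_l}\xi\xi^\top\preceq2V_l+\frac{2N_l}{s_{l-1}}V_{l-1}\preceq\frac{2s_l}{s_{l-1}}V_l,$$

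which gives $W_j\preceq3KV_j$.

For $X\succeq0$ we have $\det(W+X)/\det W\ge1+\operatorname{tr}(W^{-1}X)$. Combining this with Cauchy–Schwarz and (5),

$$\frac{S_j}{S_{j-1}}\ge\frac{s_j}{s_{j-1}}+\sum_{I_j}\|\xi\|^2_{W_{j-1}^{-1}}\ge\frac1{3K}\sum_{I_j}\big(\|y\|^2_{V_{j-1}^{-1}}+\|\xi\|^2_{V_{j-1}^{-1}}\big)\ge\frac{dQ^2}{N_j}.$$

Since $N_j\le\min\{dS_j,M\}$, it follows that

$$S_0=Q,\qquad S_j\ge\max\big\{Q\sqrt{S_{j-1}},\ S_{j-1}Q^2/M\big\}.\tag{6}$$

On the other hand, $W_K\zeta=Q\zeta$ and $W_K\preceq2Mc^2I$. Apply the first branch of (6) for $j_0$ steps and the second branch afterwards. This gives

$$Q^{2-2^{-j_0}}(Q^2/M)^{K-j_0}\le S_K\le2L^2M\,(2Mc^2/Q)^{d-1}.$$

Rearranging, $(Q/Q_{j_0})^{E_{j_0}}\le2^dL^2$. This is impossible, because $E_{j_0}\ge d$ and $Q/Q_{j_0}\ge4L^2$.

Hence phase $K$, if it starts, never ends before the horizon. Each phase uses one update. ∎

### C. Lower Bound

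**Proof of Lemma 3.** We follow the recursion (6) with equality. Note that $\sqrt M<Q\le M^{2/3}$. Put $S_0=Q$ and

$$S_l=\max\{Q\sqrt{S_{l-1}},\ S_{l-1}Q^2/M\}.$$

This sequence increases to infinity. The first branch attains the maximum exactly when $S_l\le M$. Consequently,

$$\min\{S_l,M\}\,S_l=Q^2S_{l-1},\qquad S_l=Q^{2-2^{-j}}(Q^2/M)^{l-j}\ \text{ for some }0\le j\le l.\tag{7}$$

We will use the inequality $\|p\|_{V^{-1}}\ge|\vartheta^\top p|/\|\vartheta\|_V$ for suitable test vectors $\vartheta$.

Suppose first that $Q=M^{1/(2-2^{-K})}$. Then $S_K=M$. Take $p_l=e_1$ and $M_l=S_l$. The quantity to be bounded is at least $S_l/\sqrt{KS_{l-1}}=Q/\sqrt K$.

Otherwise $Q$ equals the second term of (1) and exceeds the first. Then $d\ge2$, $c>0$, $Q\le Q_j$ for all $j$, and

$$\tau:=Q^{3/2}/(Mc)\le1.$$

*The points.* Define $d-1$ *turning points*, each of weight $M$:

$$q_1=e_1-c\tau e_2,\qquad q_i=q_1+c(e_i-\tau e_{i+1})\quad(2\le i\le d-1).$$

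For each $l\ge1$ with $S_l\le M\tau^{2-2d}$, let its *level* be the least $i\ge1$ with $S_l\le M\tau^{2-2i}$. Define the $l$-th *ladder point*, of weight $\min\{S_l,M\}$, to be

$$e_1\ \text{ if } i=1,\qquad\qquad q_1+c\,\tau^{i-1}\sqrt{S_l/M}\;e_i\ \text{ if } i\ge2.$$

All these points have first coordinate $1$ and lie within $3c$ of $e_1$. List the ladder points in order of $l$, inserting $q_i$ between levels $i$ and $i+1$. Some levels may be empty.

The list has at least $K$ entries. This is clear if $K\le d-1$. Otherwise put $l=K-d+1$. By (7), the condition $S_l\le M\tau^{2-2d}$ is equivalent to $Q\le Q_j$, which holds. Keep the first $K$ entries.

*Turning points.* Every point listed before $q_i$ is supported on the first $i$ coordinates. The test vector $e_{i+1}$ gives

$$M\|q_i\|_{V^{-1}}\ge Mc\tau/\sqrt Q=Q.$$

*Ladder points.* For the $l$-th ladder point, at level $i$, take

$$\vartheta=e_1+c^{-1}\sum_{k=2}^i\tau^{1-k}e_k.$$

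This vector is orthogonal to $q_1,\dots,q_{i-1}$. For the ladder point $p$ of any index $l'\le l$, its weight times $(\vartheta^\top p)^2$ equals $S_{l'}$.

If $i=1$, then $Q\|\vartheta\|^2\le S_{l-1}$. If $i\ge2$, the minimality of $i$ gives

$$Q\|\vartheta\|^2\le dQc^{-2}\tau^{2-2i}=d\,\frac M{Q^2}\,M\tau^{4-2i}<d\,\frac M{Q^2}\,S_l=dS_{l-1}.$$

In both cases $\|\vartheta\|_V^2\le(K+d)S_{l-1}$. By (7), the square of the quantity to be bounded is at least

$$\frac{\min\{S_l,M\}\,S_l}{(K+d)S_{l-1}}=\frac{Q^2}{K+d}.\qquad∎$$

**Proof of Theorem 2.** We use the polytopes

$$\mathcal X_\theta=\{x:(e_1+\theta)^\top x\le2,\ \|x\|_\infty\le4\},\qquad\|\theta\|\le1/4.$$

Their normalized rows are $(e_1+\theta)/2$ and $\pm e_k/4$. All noise coordinates are independent $\mathcal N(0,1/4)$. A measurement at $x$ is thus equivalent to observing $\theta^\top x+\mathcal N(0,1)$.

**The network term.** Take $\theta=0$. If $m\ge2$, consider two agents at distance $D$. For one of them, called $i$, at least $m/2$ agents are at distance at least $\lceil D/2\rceil$. Call these agents *remote*. If $m=1$, the single agent plays both roles.

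Use $\lfloor C\rfloor+1$ consecutive intervals of length $\lceil D/2\rceil$, truncated at $T$. For each interval, draw an independent $s$ uniformly from $[-1/2,1/2]$. Give the remote agents the loss $\|x-se_1\|$ and the others zero. Continue the last losses to the horizon. Then $C_T^*\le C$, and the intervals cover $N\ge\min\{T,D(1+C)/4\}$ rounds.

In these rounds, the action of agent $i$ is independent of the current $s$. It is therefore within $1/16$ of $se_1$ with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ this happens in at most $N/2$ rounds. In that case

$$\mathbf{Reg}_i\ge mN/64\ge m\min\{T,D(1+C)\}/256.\tag{8}$$

So (8) holds with probability at least $3/4$ for some fixed loss sequence.

**The estimation term.** Put

$$M'=\frac{mT}{2(K+1)},\qquad c'=\frac{\min\{C,1\}}{36K},\qquad Q=\Psi(M',c').$$

In (1), every exponent of $M$ is at most $1$ and every exponent of $c$ is at most $2$. Hence $\Psi(mT,\min\{C,1\})=O(K^3)\,Q$. If $Q\le m$, then (8) proves the theorem. So assume $Q>m$, which implies $M'>1$.

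*The losses.* Apply Lemma 3 to $(M',c')$, and add $p_0=e_1$ with weight $M_0=Q$. For $j=0,\dots,K$, *stage* $j$ lasts $\lceil M_j/m\rceil$ rounds. It contains between $M_j$ and $2M_j$ actions, so the stages fit in the horizon. In stage $j$, every agent has the loss

$$f^{(j)}(x)=-x_1+2\|x-x_1p_j\|,$$

where $x_1$ is the first coordinate of $x$. The last loss continues to the horizon. These losses are convex, $4$-Lipschitz and independent of $\theta$.

Let $\|\theta\|\le1/4$, and put $y_j=2/(1+\theta^\top p_j)\in[4/3,4]$. For $x\in\mathcal X_\theta$, write $v=x-x_1p_j$. Since $v_1=0$, the first constraint gives $x_1\le y_j+\|v\|/2$. Therefore

$$f^{(j)}(x)+y_j\ge\|v\|.\tag{9}$$

The unique minimizer is $y_jp_j$, with value $-y_j$. Moreover,

$$\|y_jp_j-y_0e_1\|\le4\|p_j-e_1\|+|y_j-y_0|\le6\|p_j-e_1\|\le18c'.$$

Thus $C_T^*\le36Kc'\le C$.

*The prior.* Draw $\theta\sim\mathcal N(0,I/(64d))$. By Markov's inequality, $\|\theta\|\le1/4$ with probability at least $3/4$. Put

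$$\kappa=\sqrt{140d(K+d)},\qquad\epsilon=\frac1{2(K+1)\kappa}.$$

Let $\mathcal S$ be the event that $\|\theta\|\le1/4$, the run is certified, and every agent has regret below $\epsilon Q$. We show that $\mathbb P(\mathcal S)\le1/4$.

Let $\mathcal F_j$ contain the algorithm's random seed and all measurements before stage $j$. Given $\mathcal F_j$, the law of $\theta$ is Gaussian with precision

$$\Lambda_j=64dI+\sum xx^\top,$$

where the sum is over all earlier actions.

*Low regret limits information.* On $\mathcal S$, inequality (9) shows that the norms $\|v\|$ of all actions of all agents sum to at most $Q$. Each is at most $6\sqrt d$. So an action of stage $l$ satisfies

$$xx^\top\preceq32\,p_lp_l^\top+12\sqrt d\,\|v\|\,I.$$

Summing gives $\Lambda_j\preceq140d\,V_{j-1}$ for $j\ge1$. By Lemma 3, on $\mathcal S$,

$$M_j\|p_j\|_{\Lambda_j^{-1}}\ge Q/\kappa.\tag{10}$$

This also holds for $j=0$, since $\Lambda_0=64dI$.

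*A stage without an update.* There are $K+1$ stages, so the set $\widehat{\mathcal X}_t$ is constant during at least one of them. Let $\mathcal S_j$ be the part of $\mathcal S$ on which it is constant during stage $j$.

Let $\hat y_j$ be the supremum of $-f^{(j)}$ over the set used in the first round of stage $j$. It is $\mathcal F_j$-measurable. On $\mathcal S_j$, certification gives $\hat y_j\le y_j$, and low regret gives $M_j(y_j-\hat y_j)\le\epsilon Q$.

Now $\theta^\top p_j=2/y_j-1$, and $y\mapsto2/y$ is $9/8$-Lipschitz on $[4/3,\infty)$. So on $\mathcal S_j$, the variable $\theta^\top p_j$ lies in an $\mathcal F_j$-measurable interval of length at most $9\epsilon Q/(8M_j)$. Its conditional standard deviation is $\|p_j\|_{\Lambda_j^{-1}}$, and (10) is an $\mathcal F_j$-measurable event containing $\mathcal S_j$. Bounding the Gaussian density gives

$$\mathbb P(\mathcal S_j)\le\frac{9\epsilon\kappa}{8\sqrt{2\pi}}\le\frac1{4(K+1)}.$$

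Hence $\mathbb P(\mathcal S)\le1/4$. For some fixed $\theta$ with $\|\theta\|\le1/4$, the probability of a certified run with all regrets below $\epsilon Q$ is then at most $1/3$.

Finally, $\epsilon Q=\Omega\big((K+d)^{-5}\big)\,\Psi(mT,\min\{C,1\})$. Taking the larger of this bound and (8) proves the theorem. ∎

### D. Convex Part

**Proof of Lemma 4.** Put $J=\lceil\log_2T\rceil$, $\epsilon=1/(8J)$, $\alpha_j=2L2^{-j}$ and $\lambda_j=\epsilon/(12\alpha_j)$.

*The rule.* For $0\le j\le J$, the nodes of level $j$ form a maximal subset of $\mathcal O$ with pairwise distances greater than $\alpha_j$. Level $0$ is a single root. The children of a node of level $j<J$ are the nodes of level $j+1$ within distance $3\alpha_j$. There is at least one child, and a volume bound shows that there are at most $13^d$.

Each internal node $v$ keeps a distribution $\pi_v$ on its children, initially uniform. Let $\mu_b$ be the law of the leaf reached from the root by following these distributions.

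Given $h_b$, set $\Phi_b(v)=h_b(v)$ at the leaves. At a node of level $j<J$, set

$$\Phi_b(v)=\lambda_j^{-1}\log\sum_{v'}\pi_v(v')e^{\lambda_j\Phi_b(v')}.$$

Then update

$$\pi_v(v')\leftarrow\Big(1-\frac1T\Big)\pi_v(v')\,e^{\lambda_j(\Phi_b(v')-\Phi_b(v))}+\frac1{T\,\#\{\text{children of }v\}}.$$

*The root value.* All leaves below a node of level $j$ lie within $6\alpha_j$ of it. Hence the value $X$ of a random child ranges over an interval of length at most $12\alpha_j$. Using $e^s\le1+s+s^2$ for $|s|\le1$,

$$\Phi_b(v)\le\mathbb EX+\lambda_j\operatorname{Var}X\le\mathbb EX+\epsilon\,\mathbb E|X-\mathbb EX|\le\mathbb E\big[X+2\epsilon|X|\big].$$

The map $s\mapsto s+2\epsilon|s|$ is convex and increasing. Its $J$-fold iterate is at most $\chi$, because $(1+2\epsilon)^J\le3/2$ and $(1-2\epsilon)^J\ge1/2$. Induction with Jensen's inequality gives

$$\Phi_b(\mathrm{root})\le\mathbb E_{\mu_b}\chi(h_b).$$

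*One edge.* All weights lie in $[1/(13^dT),1]$. Put $\Lambda=2+\log(13^dT)$. Telescoping the logarithm of a weight shows that, for a fixed edge and any time interval,

$$\sum_b\big(\Phi_b(v')-\Phi_b(v)\big)\le\Lambda/\lambda_j.$$

*Following the comparator.* Let $P$ be its path-length. At each level $j$, choose a node within $\alpha_j$ of $u_1$. Keep it until its distance to $u_b$ exceeds $2\alpha_j$, and then choose again within $\alpha_j$. This node changes at most $P/\alpha_j$ times.

The chosen nodes at levels $j$ and $j+1$ are within $3\alpha_j$ of each other, so they form an edge. Time splits into at most $1+3P/\alpha_j$ intervals on which this edge is constant. The chosen leaf is within $2\alpha_J\le4L/T$ of $u_b$. Summing over levels,

$$\sum_b\big(h_b(u_b)-\Phi_b(\mathrm{root})\big)\le4L+96J\Lambda\sum_{j<J}(\alpha_j+3P)\le Z(L+P).\qquad∎$$

**Proof of Lemma 5.** Use coordinates in which $N_i$ is the Euclidean norm. Some coordinate $X$ of $u$ has $\mathbb E|X|\ge\mathbb EN_i(u)/d$. Choose its sign so that $\mathbb EX\ge0$. Then $\rho_i=1+\mathbf 1\{X>0\}$ satisfies

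$$N_i(\mathbb E[\rho_iu])\ge\mathbb E[\rho_iX]\ge\mathbb E|X|/2\ge\mathbb EN_i(u)/(2d).$$

Let $\bar\rho=(\rho_1+\rho_2)/2$, so that $\rho_i=2\bar\rho-\rho_{3-i}$. By the triangle inequality, at least two of the three weights $\rho_1,\rho_2,\bar\rho$ satisfy $N_i(\mathbb E[\rho u])\ge\mathbb EN_i(u)/(6d)$. One of them therefore works for both norms. Divide by $\mathbb E\rho\le2$. ∎

**Proof of Theorem 6.** The function $U$ is convex, and $U\le1+2w$ on $\mathcal O$. Hence Lemma 5 gives

$$U(z_b)\le1+4\,\mathbb E_{\mu_b}w\le1+48d\,w(z_b).$$

So (3) holds, and Lemma 1 shows that there are at most $K$ phases.

By Fact A and a union bound over the rows, with probability at least $1-\delta/3$, every update satisfies

$$U(x)-2w(x)\le\max_ka_k^\top x\le U(x)\quad\text{for all }x.\tag{11}$$

We work on this event. The run is then certified.

**Cost of scaling and bonuses.** The stopping rule gives

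$$\nu\sum_b(1-\gamma_b)\le K(HQ+\nu)\le2KHQ.\tag{12}$$

Each term $\nu\|x_b\|^2_{\Sigma_b^{-1}}$ is at most $\nu L^2/Q\le1$. It is therefore at most twice the increase of $\log\det\Sigma$ in block $b$. These terms sum to at most $2d\ell$. Also $\sum_b\nu/(Q+\nu b)\le\ell$. By Cauchy–Schwarz and $\gamma_b\ge1/L$,

$$\nu\sum_b\phi_b(z_b)\le L\nu\sum_b\phi_b(x_b)\le\sqrt{2d}\,\ell LHQ.\tag{13}$$

**The tracking inequality.** Let $u_b$ be the minimizer in the first round of block $b$. Let $\Delta_b$ be the path-length within that block, and put

$$\mathrm{reg}_b=\nu^{-1}\sum_{t\in b}\big(f_t(x_b)-f_t(x_t^*)\big)\ge0.$$

We claim that if $u_b$ lies in the current set $\mathcal O$ for every $b\le N$, then

$$\nu\sum_{b\le N}\big(\mathrm{reg}_b+\phi_b(u_b)\big)\le BH(Q+\nu C_T^*).\tag{14}$$

Convexity gives $g_b^\top(x_b-u_b)\ge\mathrm{reg}_b-\Delta_b$. Since $\mathrm{reg}_b\ge0$, it follows that

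$$h_b(u_b)\ge\mathrm{reg}_b-6\Delta_b+\phi_b(u_b).$$

For every real $s$ and every $\rho\in[1,2]$, we have $\chi(\psi(s))\le\frac32\rho s$. Using the weight from Lemma 5,

$$\mathbb E_{\mu_b}\chi(h_b)\le\tfrac32\,\mathbb E[\rho]\;g_b^\top(x_b-z_b)+\tfrac32\,\mathbb E_{\mu_b}\phi_b\le3L(1-\gamma_b)+18d\,\phi_b(z_b).$$

Each $h_b$ is $7H$-Lipschitz. There are at most $2K$ trackers, and their comparator path-lengths sum to at most $2C_T^*$. Lemma 4 therefore gives

$$\sum_{b\le N}h_b(u_b)\le\sum_{b\le N}\mathbb E_{\mu_b}\chi(h_b)+14HZ(KL+C_T^*).\tag{15}$$

Multiply by $\nu\le Q$ and insert (12), (13) and $\sum_b\Delta_b\le C_T^*$. This yields (14).

**All minimizers lie in $\mathcal O$.** By (11), we only need membership in $\mathcal E+cL\mathcal B$. This is automatic for $c=1$. If $c<1$, then $C_T^*\le c$, so it suffices to find one minimizer in $\mathcal E$.

We use induction over phases. Consider an update after $N$ blocks of Step 3. Then $\operatorname{tr}V\le dL^2(Q+\nu N)$.

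If $\nu N\le Q$, every $u\in L\mathcal B$ satisfies $\|u\|^2_{V^{-1}}\operatorname{tr}V\le2dL^4\le\Xi^2$.

Otherwise $\nu N\ge(Q+\nu N)/2$. The induction hypothesis lets us apply (14), whose right side is at most $2BHQ$. Since $\Sigma_b\preceq V$ for $b\le N$,

$$\tfrac12HQ\sqrt{Q+\nu N}\;\min_{b\le N}\|u_b\|_{V^{-1}}\le2BHQ.$$

Thus some $u_b$ satisfies $\|u_b\|^2_{V^{-1}}\operatorname{tr}V\le16B^2dL^2\le\Xi^2$. This completes the induction.

**Total regret.** Steps 1 and 2 cost each agent at most $2L(dQ+K\nu)$. By (14), Step 3 costs at most $BH(Q+\nu C_T^*)$. Since $Q=O\big(L^2(\Psi(M,c)+\nu)\big)$, the theorem follows. ∎

### E. Non-convex Part

**Proof of Theorem 8.** Since $z_b\in\mathcal O$, condition (3) holds. Lemma 1 and (11)–(13) therefore apply. The previous proof used convexity of the losses only to establish (14), so it remains to prove that inequality. Define

$$\Gamma_b(u)=F_b(\gamma(u)u)-F_b^{\min}\in[0,2L],\qquad o_b=F_b^{\min}-\nu^{-1}\sum_{t\in b}f_t(x_t^*).$$

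On a certified run, $o_b\ge0$ and $\mathrm{reg}_b=o_b+\Gamma_b(z_b)$.

The function $\sigma_b$ is $1$-Lipschitz. Since $F_b$ is also $1$-Lipschitz,

$$\sigma_b(u_b)\ge F_b^{\min}-F_b(u_b)\ge o_b-\Delta_b.$$

Taking $x=\gamma(u)u$ in the definition of $\sigma_b$ gives

$$\sigma_b(u)\le-\Gamma_b(u)+L(1-\gamma(u)).$$

Put $X_b(u)=L(1-\gamma(u))+\phi_b(u)\in[0,2HL]$. Then $\chi(h_b)\le-\frac12\Gamma_b+\frac32X_b$. Under the hypothesis of (14), inequality (15) gives

$$\sum_{b\le N}\Big(o_b+\phi_b(u_b)+\tfrac12\,\mathbb E_{\mu_b}\Gamma_b\Big)\le\tfrac32\sum_{b\le N}\mathbb E_{\mu_b}X_b+14HZ(KL+C_T^*)+C_T^*.$$

The losses are fixed in advance, so the functions $\Gamma_b$ and $X_b$ are determined before $z_b$ is drawn. Apply the first part of Fact B to $\Gamma_b(z_b)$ and the second to $X_b(z_b)$, each with $\delta'=\delta/3$. On these two events, for every $N$ satisfying the hypothesis of (14),

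$$\sum_{b\le N}\big(\mathrm{reg}_b+\phi_b(u_b)\big)\le12\sum_{b\le N}X_b(z_b)+26HL\log\tfrac3\delta+56HZ(KL+C_T^*)+4C_T^*.$$

Multiplying by $\nu$ and using (12) and (13) gives (14). The last two steps in the proof of Theorem 6 now apply unchanged. The total failure probability is at most $\delta$. ∎
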